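\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathcal{F}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cex}{\operatorname{cost}_{\mathrm{ex}}}
\newcommand{\cin}{\operatorname{cost}_{\mathrm{in}}}
\newcommand{\oex}{\operatorname{opt}_{\mathrm{ex}}}
\newcommand{\oin}{\operatorname{opt}_{\mathrm{in}}}
\DeclareMathOperator{\splits}{splits}
\DeclareMathOperator{\KL}{KL}
\newcommand{\NP}{\textnormal{\textsf{NP}}}
\newcommand{\EX}{\textnormal{\textsc{Exclusive CEVS}}}
\newcommand{\IN}{\textnormal{\textsc{Inclusive CEVS}}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{The Approximability of Cluster Editing\\ with Vertex Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

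\begin{document}
\maketitle

\begin{abstract}
\textsc{Cluster Editing with Vertex Splitting} asks for the fewest edge edits and vertex splits that turn an $n$-vertex graph into a disjoint union of cliques. Bentert, Crane, Drange, Reidl, and Sullivan gave a $7$-approximation for their \emph{permissive} splits and left open the approximability under the two original operations, \emph{exclusive} and \emph{inclusive} splits. For exclusive splits we determine the optimal exponent: there is a polynomial-time $O(\sqrt n)$-approximation, and an $n^{1/2-\varepsilon}$-approximation is \NP-hard for every $\varepsilon>0$. For inclusive splits we prove \NP-hardness of the same factor, and we rule out the factor $n^{2/3-\varepsilon}$ under the randomized Exponential Time Hypothesis. Under this hypothesis, the approximability of the three models therefore differs pairwise by polynomial factors.
\end{abstract}

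\section{Introduction}

A basic way to cluster a similarity graph is to correct as few of its vertex pairs as possible so that it becomes a \emph{cluster graph}, that is, a disjoint union of cliques. This is \textsc{Cluster Editing}. Constant-factor approximations for it go back to Bansal, Blum, and Chawla~\cite{BBC}, and the factor is now below $3/2$~\cite{Cao,GS}.

The model places every object in exactly one cluster. To let clusters overlap, Abu-Khzam et al.~\cite{AK18} added the operation of \emph{splitting} a vertex into two copies, which gives \textsc{Cluster Editing with Vertex Splitting} (\textsc{CEVS}). In an \emph{exclusive} split every neighbor goes to exactly one copy, and in an \emph{inclusive} split it goes to at least one. The inclusive problem is \NP-hard~\cite{AK23,Firbas} and has a kernel with $6k$ vertices, where $k$ is the number of operations~\cite{AK23}. Kumar et al.~\cite{Kumar} prove \NP-hardness of exclusive splitting into a cluster graph with a bounded number of copies per vertex. Relatives of the problem with $2$-clubs or bicliques as clusters are known to be \textsf{APX}-hard~\cite{ADIT,AIM}.

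Bentert, Crane, Drange, Reidl, and Sullivan~\cite{BCDRS} introduced a third operation. After a \emph{permissive} split, each edge and each non-edge has to survive on one copy, and all other adjacencies of the copies are free. They gave a $7$-approximation for this model, and pointed out that the approximability of the original problem was open. They also showed that the permissive problem is hard to approximate within $n^{1-\varepsilon}$ when some vertex pairs carry no information. One might thus hope that complete information is enough for a constant factor under the original operations too. To our knowledge, no super-constant lower bound was known for either of them.

We show that the choice of operation decides the answer.
\begin{center}
\begin{tabular}{lll}
\hline
Splits & Achievable factor & Excluded factor\\
\hline
permissive & $7$ \cite{BCDRS} & \\
exclusive & $O(\sqrt n)$ (Theorem~\ref{thm:alg}) & $n^{1/2-\varepsilon}$ if $\mathsf P\ne\NP$ (Theorem~\ref{thm:ex})\\
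inclusive & $3n$ (trivial) & $n^{1/2-\varepsilon}$ if $\mathsf P\ne\NP$ (Theorem~\ref{thm:in})\\
 & & $n^{2/3-\varepsilon}$ under randomized ETH (Theorem~\ref{thm:eth})\\
\hline
\end{tabular}
\end{center}

The closest earlier lower bounds concern covering or partitioning the edges of a graph with few cliques or bicliques~\cite{LY,CHHK}. They do not transfer, because we pay for memberships instead of clusters, and because clusters need not be cliques of the input. For example, $K_{n,n}$ needs $\Omega(n^2)$ operations if insertions are forbidden. With inclusive splits and insertions $O(n^{3/2})$ suffice: complete each side to $\sqrt n$ disjoint cliques, and use one cluster for each pair of opposite cliques.

Our lower bound for exclusive splits is a direct reduction from $3$-\textsc{Colorability} and uses no PCP. A coloring yields a partition of the edges into cliques that lie on lines and hyperbolas of a finite plane. In the absence of a coloring, a quadratic form that is nonnegative on nonnegative vectors shows that every solution is expensive. Such forms have been linked to hard problems since Motzkin and Straus~\cite{MS}; see also~\cite{DG}. The matching algorithm rests on a structural fact: every solution can be made nearly disjoint at a loss of $O(\sqrt n)$. For inclusive splits, one inserted edge can serve many clusters. We limit this reuse by counting paths of inserted edges in graphs whose non-edges are suitably structured.

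\section{Preliminaries}

Graphs are simple and undirected. We write $N[v]$ for the closed neighborhood of $v$, $\triangle$ for symmetric difference, and $[m]=\{1,\dots,m\}$. Throughout, $n$ is the number of vertices of the graph $G=(V,E)$ to be clustered.

\begin{definition}
An \emph{inclusive split} replaces a vertex $v$ by non-adjacent vertices $v_1,v_2$ with $N(v_1)\cup N(v_2)=N(v)$. The split is \emph{exclusive} if also $N(v_1)\cap N(v_2)=\emptyset$.
\end{definition}

\noindent\fbox{\parbox{0.96\linewidth}{\EX{} (respectively, \IN)\\[2pt]
\textbf{Input:} A graph $G$.\\
\textbf{Problem:} Find a shortest sequence of edge insertions, edge deletions, and exclusive (respectively, inclusive) splits that turns $G$ into a cluster graph.}}

\medskip
We denote the two optima by $\oex(G)$ and $\oin(G)$. As in~\cite{AK18,Firbas,BCDRS}, it is convenient to replace sequences by set families.

\begin{definition}
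A \emph{clustering} of $G$ is a multiset $\F$ of nonempty subsets of $V$, called \emph{clusters}. Let $\#\F(v)$ be the number of clusters containing $v$. For $u\ne v$, let $M(u,v)$ be the number containing both, and let $A(u,v)\in\{0,1\}$ indicate whether $uv\in E$. Put $\splits(\F)=\sum_v\max\{\#\F(v)-1,0\}$ and
\begin{align*}
\cex(\F)&=\splits(\F)+\sum_{\{u,v\}}|M(u,v)-A(u,v)|,\\
\cin(\F)&=\splits(\F)+\sum_{\{u,v\}}|\min\{M(u,v),1\}-A(u,v)|.
\end{align*}
\end{definition}

Giving each uncovered vertex a singleton cluster changes neither cost. We silently drop clusters that are empty, and we often use $\sum_{C\in\F}|C|\le n+\splits(\F)$.

\begin{lemma}
In both models, the optimum equals the minimum cost of a clustering. Sequences and clusterings can be converted into each other in polynomial time without increasing the cost.
\end{lemma}
\begin{proof}
Given a sequence, take for each component of the final graph the set of original vertices that have a copy in it. Then $\splits(\F)$ is at most the number of splits. Let $\mu(u,v)$ count the edges between copies of $u$ and copies of $v$. Initially $\mu=A$. At the end $M\le\mu$, and $M$ and $\mu$ have the same zeros. An edit changes at most one value of $\mu$, by one. An exclusive split preserves $\mu$, and an inclusive split preserves $\min\{\mu,1\}$. So the sum in the relevant cost is at most the number of edits.

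Conversely, let $\F$ cover $V$. In the exclusive model, delete the edges that lie in no cluster. Split each vertex into one copy per cluster containing it, handing each edge to one cluster that contains it. Then insert the edges missing inside the clusters. In the inclusive model, first edit $A$ into $\min\{M,1\}$ and then split.
\end{proof}

Both problems have a trivial $3n$-approximation. Take a maximal family of vertex-disjoint induced three-vertex paths, and delete all edges touching them. In any clustering, each of these paths has a vertex or a pair that contributes to the cost.

\section{Exclusive Splitting}

We prove the lower bound in Section~\ref{sec:exhard} and the matching upper bound in Section~\ref{sec:exalg}.

\subsection{Hardness of Approximation}\label{sec:exhard}

Let $H$ be an instance of $3$-\textsc{Colorability} with vertex set $[m]$, $m\ge3$. We first encode $H$ as a small exact-cover problem, and then realize that problem in a finite plane.

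Fix a prime $p$ with $m<p\le2m$. The group $\Gamma=\Z_3\times\Z_p$ is cyclic of odd order $g=3p$. For distinct $u,v\in[m]$, the allowed color differences are $D_{uv}=\Z_3\setminus\{0\}$ if $uv\in E(H)$, and $D_{uv}=\Z_3$ otherwise. We use $T\le3m^2$ \emph{types}:
\begin{itemize}
\item a \emph{literal} $(u,c)$ for each $u\in[m]$ and $c\in\Z_3$;
\item for each pair $\{u,v\}$, a total of $|D_{uv}|+1$ \emph{auxiliary} types that \emph{belong} to the pair. One has \emph{scope} $\{u\}$, one has scope $\{v\}$, and the other $|D_{uv}|-1$ have scope $\{u,v\}$.
\end{itemize}
For types $x,y$ define $\Lambda(x,y)=\Lambda(y,x)\subseteq\Gamma$ by
\begin{align*}
\Lambda((u,c),(v,c'))&=\{0\} \quad\text{if $u\ne v$ and $c'-c\in D_{uv}$},\\
\Lambda((u,c),(u,c))&=\{0\}\cup\{2(\delta,u-v): v\ne u,\ \delta\in D_{uv}\},\\
\Lambda((u,c),\pi)&=\{(c,u-v)\} \quad\text{if $\pi$ belongs to $\{u,v\}$ and has $u$ in its scope},\\
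\Lambda(\pi,\pi)&=\Z_3\times\{0\} \quad\text{if $\pi$ is auxiliary},
\end{align*}
and $\Lambda(x,y)=\emptyset$ in all other cases. Let $L_{xy}=|\Lambda(x,y)|$. For $j\in\Z_3$, define a map $h_j$ from types to $\Gamma$ by
\[
h_j(u,c)=(c+j,\,2u),\qquad h_j(\pi)=(-j,\,u+v)\quad\text{if $\pi$ belongs to $\{u,v\}$}.
\]

\begin{definition}
A \emph{pattern} is a set $Q$ of types with a labeling $\ell\colon Q\to\Gamma$ that is either identically $0$ or the restriction of $t+h_j$ for some $t\in\Gamma$ and $j\in\Z_3$. It \emph{occupies} the triples $(x,y,\ell(x)+\ell(y))$ with $x,y\in Q$, including those with $x=y$.
\end{definition}

\begin{lemma}\label{lem:patterns}
If $H$ is $3$-colorable, then some family of patterns occupies every triple $(x,y,\lambda)$ with $\lambda\in\Lambda(x,y)$ exactly once and occupies no other triple.
\end{lemma}
\begin{proof}
Let $\varphi\colon[m]\to\Z_3$ be a proper coloring. For each $i\in\Z_3$ take the \emph{main} pattern $\{(u,\varphi(u)+i):u\in[m]\}$ with labeling $0$.

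Now fix $u<v$, and put $t=(0,-u-v)$ and $\delta_0=\varphi(v)-\varphi(u)$. Match the elements $\delta\in D_{uv}\setminus\{\delta_0\}$ with the types $\pi$ of scope $\{u,v\}$. For each matched pair and each $c\in\Z_3$, take $\{(u,c),(v,c+\delta),\pi\}$ with labeling $t+h_{\delta-c}$. The three labels are
\begin{equation}\label{eq:labels}
(\delta,\,u-v),\qquad(-\delta,\,v-u),\qquad(c-\delta,\,0).
\end{equation}
For the type $\pi$ of scope $\{u\}$ that belongs to $\{u,v\}$, and each $c$, take $\{(u,c),\pi\}$ with labeling $t+h_{\delta_0-c}$. Its labels are the first and third in~\eqref{eq:labels} with $\delta=\delta_0$. Treat the type of scope $\{v\}$ in the same way, with $u$ and $v$ exchanged.

We check the four lines defining $\Lambda$. Literals $(u,c)$ and $(v,c+\delta)$ with $\delta\in D_{uv}$ meet exactly once, with label sum $0$. This happens in a main pattern if $\delta=\delta_0$, and in~\eqref{eq:labels} otherwise. A literal $(u,c)$ receives the label $0$ once, and the label $(\delta,u-v)$ once for each $v\ne u$ and $\delta\in D_{uv}$. These labels remain distinct after doubling. An auxiliary type meets each literal in its scope once. By~\eqref{eq:labels}, its label sum with $(u,c)$ is $(c,u-v)$, and with $(v,c+\delta)$ it is $(c-2\delta,v-u)=(c+\delta,v-u)$. Finally, its own label runs once through $\Z_3\times\{0\}$. No other types meet.
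\end{proof}

For a quadratic form $B(w)=\sum_{x,y}B_{xy}w_xw_y$ and a symmetric matrix $W$, we write $\langle B,W\rangle=\sum_{x,y}B_{xy}W_{xy}$.

\begin{lemma}\label{lem:form}
If $H$ is not $3$-colorable, then there is a quadratic form $B$ with coefficients of absolute value $O(m)$ such that $\langle B,L\rangle=-3$ and $B(w)\ge0$ for all $w\ge0$.
\end{lemma}
\begin{proof}
Let $z_u=\sum_cw_{(u,c)}-\sum_\pi w_\pi$, where $\pi$ ranges over the auxiliary types with $u$ in their scope. Put
\[
\Phi=\sum_{u}(z_u-z_1)^2+\sum_{(x,y):\,L_{xy}=0}w_xw_y,\qquad B=36\Phi-z_1^2 .
\]
For $u\ne v$ and $d=|D_{uv}|$ we have $\langle z_uz_v,L\rangle=3d-6(d-1)+3(d-1)=3$. For $d=\sum_{v\ne u}|D_{uv}|$, the number of auxiliary types with $u$ in their scope, we have $\langle z_u^2,L\rangle=3(1+d)-6d+3d=3$. Hence $\langle\Phi,L\rangle=0$ and $\langle B,L\rangle=-3$.

Let $w\ge0$. If $|z_u-z_1|\ge|z_1|/2$ for some $u$, then $\Phi\ge z_1^2/4$. So assume otherwise. If $z_1>0$, then every $u$ has a color $c$ with $w_{(u,c)}\ge z_1/6$. Two adjacent vertices of $H$ get the same color, so $\Phi\ge z_1^2/36$. If $z_1<0$, then for every $u$ the auxiliary types with $u$ in their scope have total weight at least $|z_1|/2$. Every scope misses some $u$, because $m\ge3$. Therefore $\Phi\ge\sum_\pi w_\pi\sum_{\pi'\ne\pi}w_{\pi'}\ge z_1^2/4$.
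\end{proof}

We turn to the geometry. Let $\kappa$ be a large integer constant. By Linnik's theorem~\cite{Linnik}, the least prime congruent to $1$ modulo $d$ is $d^{O(1)}$. Taking $d=gm^\kappa$, we find in polynomial time a prime $q\equiv1\pmod g$ with $m^\kappa\le q\le m^{O(\kappa)}$. Fix a surjective homomorphism $\chi\colon\FF_q^*\to\Gamma$. For points $a,b\in\FF_q^2$ that differ in both coordinates, define the \emph{slope class}
\[
s(a,b)=\chi\Bigl(\frac{a_2-b_2}{a_1-b_1}\Bigr).
\]
Any statement about $s(a,b)$ includes the assertion that it is defined. For a point $o$, let $\iota_o(a)=((a_1-o_1)^{-1},(a_2-o_2)^{-1})$. We have $\iota_o(a)_i-\iota_o(b)_i=(b_i-a_i)/((a_i-o_i)(b_i-o_i))$. So for $a,b$ in the domain of $\iota_o$,
\begin{equation}\label{eq:inv}
s(\iota_o(a),\iota_o(b))=s(a,b)-s(a,o)-s(b,o),
\end{equation}
and one side is defined exactly when the other is. Put $\rho=(q-1)^2/(gq^2)\ge1/(2g)$.

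\begin{lemma}\label{lem:plane}
\begin{enumerate}
\item[(a)] For $X,Y\subseteq\FF_q^2$ and $\lambda\in\Gamma$, the number of $(a,b)\in X\times Y$ with $s(a,b)=\lambda$ differs from $\rho|X||Y|$ by at most $q\sqrt{|X||Y|}$.
\item[(b)] There are points $o^0,o^1,o^2$ such that the triple $(s(a,o^j))_{j\in\Z_3}$ takes each value in $\Gamma^3$ for at least $q^2/(4g)^3$ points $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
The pairs of class $\lambda$ form a Cayley graph on $\FF_q^2$. Its connection set consists of $(q-1)/g$ lines through the origin, with the origin removed. A nontrivial additive character sums to $q-1$ on at most one of these punctured lines, and to $-1$ on the others. So the adjacency matrix is $\rho J+R$, where $J$ is the all-ones matrix and $R$ has operator norm at most $q$. This gives (a).

For (b), note that $\|R\mathbf 1_X\|^2\le q^2|X|$. Hence at most $4q^2/(\rho^2|X|)$ points $o$ have fewer than $\rho|X|/2$ points $a\in X$ with $s(a,o)=\lambda$. If $|X|\ge q^2/(4g)^2$, this excludes at most $256g^4$ points. Choose the three points in turn. At each step apply the bound to every $\lambda$ and to each of the at most $g^2$ cells $X$ defined by the slope classes to the earlier points. Since $256g^7<q^2$, some point is not excluded. Each new cell then has at least a $1/(4g)$ fraction of the points of its parent.
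\end{proof}

\begin{theorem}\label{thm:ex}
For every $\varepsilon>0$, it is \NP-hard to approximate \EX{} within a factor of $n^{1/2-\varepsilon}$.
\end{theorem}
\begin{proof}
Find the points of Lemma~\ref{lem:plane}(b) by exhaustive search, and let $\nu=\lfloor q^2/((4g)^3T)\rfloor$. Choose pairwise disjoint sets $V_x\subseteq\FF_q^2$ of size $\nu$, one for each type $x$, such that
\[
s(a,o^j)=h_j(x)\qquad\text{for all $a\in V_x$ and $j\in\Z_3$}.
\]
The graph $G$ has vertex set $\bigcup_xV_x$, so $n\le q^2$. Vertices $a\in V_x$ and $b\in V_y$ are adjacent exactly when $s(a,b)\in\Lambda(x,y)$.

Suppose that $H$ is $3$-colorable, and take the patterns of Lemma~\ref{lem:patterns}. For a pattern $(Q,\ell)$ with $\ell=t+h_j$, and each line whose slope lies in $\chi^{-1}(2t)$, create the cluster of all $a\in\bigcup_{x\in Q}V_x$ with $\iota_{o^j}(a)$ on that line. For $\ell=0$, do the same with $t=0$ and the identity in place of $\iota_{o^j}$. Let $a\in V_x$ and $b\in V_y$ be distinct, with $x,y\in Q$. By~\eqref{eq:inv}, they share exactly one cluster of this pattern if $s(a,b)=\ell(x)+\ell(y)$, and none otherwise. So the clusters of all the patterns satisfy $M=A$. A type $x$ occurs in $L_{xx}\le3m$ patterns, and a pattern puts a vertex into at most $q$ clusters. Thus $\oex(G)\le3mq^3$.

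Suppose that $H$ is not $3$-colorable, and let $\cex(\F)=k$. For $C\in\F$ put $w^C_x=|C\cap V_x|$, and let $W_{xy}=\sum_Cw^C_xw^C_y$. Then $W_{xy}$ is the sum of $M(a,b)$ over distinct $a\in V_x$ and $b\in V_y$, plus $\sum_{a\in V_x}\#\F(a)$ if $x=y$. Comparing $M$ with $A$ and applying Lemma~\ref{lem:plane}(a) gives
\[
\sum_{x,y}|W_{xy}-\rho\nu^2L_{xy}|\le2k+n+gT^2q\nu .
\]
With $B$ from Lemma~\ref{lem:form}, we obtain
\[
0\le\sum_{C\in\F}B(w^C)=\langle B,W\rangle\le-3\rho\nu^2+O(m)\,(2k+n+gT^2q\nu).
\]
Here $q^2/m^{O(1)}\le\nu\le q^2$. So there is an absolute constant $c$ with $k\ge q^4/m^c$ for all large $\kappa$. The ratio between the two cases is at least $q/(3m^{c+1})$. For $\varepsilon<1/2$ and $\kappa$ large in terms of $\varepsilon$, this exceeds $q^{1-2\varepsilon}\ge n^{1/2-\varepsilon}$.
\end{proof}

The solution in the colorable case uses no edits. The theorem therefore also holds when insertions, deletions, or both are forbidden.

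\subsection{A Matching Approximation}\label{sec:exalg}

\begin{definition}
A vertex is \emph{private} in a clustering if it lies in exactly one cluster. A clustering is \emph{nearly disjoint} if every cluster $C$ has at least $0.99|C|$ private vertices.
\end{definition}

The first lemma shows that we may restrict attention to such clusterings. The second shows that we can compete with the best of them.

\begin{lemma}\label{lem:structure}
For every clustering $\F$ there is a nearly disjoint clustering $\F'$ with $\cex(\F')=O(\sqrt n)\cex(\F)$.
\end{lemma}
\begin{proof}
Call a cluster of $\F$ \emph{small} if it has at most $20\sqrt n$ vertices, and \emph{large} otherwise. Remove all vertices that are not private in $\F$ from all small clusters. There are at most $2\splits(\F)$ removals, and each raises the cost by at most $20\sqrt n$. The small clusters are now disjoint from all other clusters.

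Insert the large clusters one by one into an initially empty list. After each insertion, and as long as the list on its own is not nearly disjoint, discard a member that violates the condition. The final list and the small clusters form $\F'$. Discarding $C$ raises the cost by at most $|C|^2$, so it remains to bound the sum of these squares.

Before an insertion the list is nearly disjoint, so it has at most $b=\sqrt n/10$ members. When $C$ is discarded, therefore, $x>|C|/100>2b$ of its vertices lie in the at most $b$ other members. Assign each of these vertices to one other member that contains it. By convexity, at least
\[
\frac x2\Bigl(\frac xb-1\Bigr)\ge\frac{x^2}{4b}\ge\frac{|C|^2}{4000\sqrt n}
\]
pairs of $C$ lie in another current member. Let $C$ charge these pairs. Among the large clusters containing a pair $uv$, one that survives, or else the last one to be discarded, does not charge it. So $uv$ is charged at most $\max\{M(u,v)-1,0\}\le|M(u,v)-A(u,v)|$ times, where $M$ refers to $\F$. The squares thus sum to at most $4000\sqrt n\,\cex(\F)$.
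\end{proof}

The next algorithm picks centers in order of radius, as in the facility-location algorithm of Mettu and Plaxton~\cite{MP}. Recognizing clean clusters from neighborhoods is an idea of Bansal et al.~\cite{BBC}.

\begin{lemma}\label{lem:compete}
In $O(n^3)$ time one can compute a clustering whose exclusive cost is $O(\cex(\F))$ for every nearly disjoint clustering $\F$.
\end{lemma}
\begin{proof}
Let $d(u,v)=|N[u]\triangle N[v]|$. For each vertex $v$, let $\tau_v$ be the least integer for which $S_v=\{u\in N[v]:d(u,v)\le\tau_v\}$ has at least $0.9|N[v]|$ elements. Call $v$ a \emph{seed} if $\tau_v\le0.1|N[v]|$. Scan the seeds in order of nondecreasing $\tau_v$, and \emph{select} $v$ if $S_v$ is disjoint from the sets $S_{v'}$ of all previously selected seeds. Output the clusters $N[v]$ of the selected seeds.

Let $\F$ be nearly disjoint with $\cex(\F)=k$. We may assume that $\F$ covers $V$. We transform $\F$ into the output at an additional cost of $O(k)$. Let $e(u)=\sum_{v\ne u}|M(u,v)-A(u,v)|$, and let $U(u)$ be the union of the clusters containing $u$. Then $|N[u]\triangle U(u)|\le e(u)$. For $C\in\F$, let $\bar e(C)$ be the sum of $e(u)$ over the private vertices of $C$, divided by $|C|$. We have
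\[
\sum_{C\in\F}|C|\,\bar e(C)\le\sum_ue(u)\le2k .
\]
Call $C$ \emph{clean} if $\bar e(C)\le|C|/2000$. Any other cluster has $|C|^2\le2000|C|\bar e(C)$, so removing all of those costs $O(k)$.

Let $C$ be clean, and let $C^*$ be the set of its private vertices $u$ with $e(u)\le20\bar e(C)$. By Markov's inequality $|C^*|\ge0.94|C|$. Take $v\in C^*$. Since $|N[v]\triangle C|\le0.01|C|$, we have $|C^*\cap N[v]|\ge0.93|C|\ge0.9|N[v]|$. Hence $\tau_v\le40\bar e(C)\le0.02|C|$, and $v$ is a seed. Some selected seed $v'$, possibly $v$ itself, has $\tau_{v'}\le\tau_v$ and $S_{v'}\cap S_v\ne\emptyset$. Then $d(v,v')\le2\tau_v$, and so
\[
|N[v']\triangle C|\le100\bar e(C)\le0.05|C| .
\]
Call $v'$ the \emph{partner} of $C$. Different clean clusters $C,C'$ have different partners, because $|C\triangle C'|\ge0.99(|C|+|C'|)$. Replacing $C$ by $N[v']$ costs $O(|C|\bar e(C))$, which sums to $O(k)$.

It remains to add $N[v]$ for each selected seed $v$ that is not a partner. This costs at most $D^2$, where $D=|N[v]|$. Define the \emph{load} of $u$ as $e(u)+\bar e(C)$ if $u$ is a private vertex of $C$, and as $e(u)$ if $u$ is not private. The loads sum to at most $4k$, and the selected sets $S_v$ are disjoint. So it suffices to show that at least $0.1D$ vertices of $S_v$ have load above $D/10^4$.

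Suppose not. Then at least $0.8D$ vertices of $S_v$ are \emph{light}, meaning that their load is at most $D/10^4$. Each light $u\in S_v$ satisfies $|U(u)\triangle N[v]|\le0.11D$. As $U(u)$ is a union of clusters, at most $|U(u)|/99\le0.02D$ of its vertices are not private. So at most $0.13D$ vertices of $N[v]$ are not private, and some light $u\in S_v$ is private. Its cluster $C=U(u)$ has $\bar e(C)\le D/10^4\le|C|/2000$ and is thus clean. The partner $v'$ of $C$ satisfies $d(v,v')\le0.11D+0.05\cdot1.11D\le0.17D$. Therefore
\[
|S_{v'}\cap N[v]|\ge0.9\cdot0.83D-0.17D>D/2,
\]
and $S_{v'}$ meets $S_v$. Both seeds are selected, so $v=v'$. This contradicts the assumption that $v$ is not a partner.
\end{proof}

\begin{theorem}\label{thm:alg}
\EX{} admits a deterministic polynomial-time $O(\sqrt n)$-approximation.
\end{theorem}
\begin{proof}
Run the algorithm of Lemma~\ref{lem:compete}. Compare its output with the clustering that Lemma~\ref{lem:structure} produces from an optimal one.
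\end{proof}

\section{Inclusive Splitting}

In the inclusive model a non-edge is paid for only once, however many clusters contain it. The quadratic count behind Theorem~\ref{thm:ex} is then unavailable. We work instead with the \emph{insertion graph} $Z$ of a clustering, whose edges are the non-edges of $G$ that lie in some cluster. If the inclusive cost is $k$, then $Z$ has at most $k$ edges, at most $k$ edges of $G$ lie in no cluster, and the cluster sizes sum to at most $k+n$.

\subsection{NP-hardness}

\begin{lemma}\label{lem:omega}
If $G$ has clique number $\omega$, then $|E|\le4\omega\sqrt n\,(\oin(G)+n)$.
\end{lemma}
\begin{proof}
Take a clustering of cost $k=\oin(G)$. At most $2k/\sqrt n$ vertices have degree above $\sqrt n$ in $Z$, and they touch at most $2k\sqrt n$ edges of $G$. Remove them from all clusters. By greedy coloring of $Z$, what remains of a cluster is a union of at most $\sqrt n+1$ cliques of $G$, so it has at most $2\omega\sqrt n$ vertices. The remainders thus contain at most $\omega\sqrt n(k+n)$ pairs. Altogether $|E|\le k+2k\sqrt n+\omega\sqrt n(k+n)$.
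\end{proof}

We use the following gap of Feige and Kilian~\cite{FK}, derandomized by Zuckerman~\cite{Zuck}. For every $\delta>0$, it is \NP-hard to distinguish $m$-vertex graphs whose vertices can be partitioned into at most $m^\delta$ cliques from those with clique number at most $m^\delta$. As in Chalermsook et al.~\cite{CLN,CHHK}, a graph power makes the overhead of the reduction negligible.

\begin{theorem}\label{thm:in}
For every $\varepsilon>0$, it is \NP-hard to approximate \IN{} within a factor of $n^{1/2-\varepsilon}$.
\end{theorem}
\begin{proof}
Let $H$ be an instance of the gap problem, which we may assume has an edge, and let $t$ be a large constant. Let $G$ be the lexicographic power on $V(H)^t$: two words are adjacent if their letters at the first differing position are adjacent in $H$. Then $n=m^t$ and $|E|\ge n^{2-2/t}$. The clique number of $G$ is the $t$-th power of that of $H$. In the second case of the gap, Lemma~\ref{lem:omega} gives $\oin(G)+n\ge n^{3/2-\delta-2/t}/4$.

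In the first case, color $H$ with $K\le m^\delta$ colors so that each color class is a clique. For each $j\in[t]$, word $z$ of length $j-1$, edge $xy$ of $H$, and $\alpha,\beta\in[K]^{t-j}$, take the cluster
\[
\{zxu: u\text{ has color sequence }\alpha\}\cup\{zyv: v\text{ has color sequence }\beta\}.
\]
These clusters are cliques and cover all edges. Each vertex lies in at most $tmK^t$ of them, so $\oin(G)\le tn^{1+\delta+1/t}$. The ratio between the cases is $\Omega(n^{1/2-2\delta-3/t})$, and we choose $2\delta+3/t<\varepsilon$.
\end{proof}

\subsection{Beyond the Square Root}

We now separate the inclusive from the exclusive model. The \emph{randomized Exponential Time Hypothesis} (ETH) states that no bounded-error algorithm decides $3$-\textsc{Sat} formulas with $m$ clauses in time $2^{o(m)}$~\cite{IPZ}.

The example of $K_{n,n}$ shows that a small clique number cannot force a cost above $n^{3/2}$. We have to exclude large bicliques as well. Hardness results for finding one large biclique, under various assumptions, are due to Khot~\cite{Khot} and Manurangsi~\cite{Man}. Our application needs more in both cases: a cover of all edges by few cliques in one, and the following structure in the other.

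\begin{definition}
A graph is \emph{$s$-conflicting} if there are at most $s$ pairs $(X_f,Y_f)$ of vertex sets with the following properties. The sets $X_f$ and $Y_f$ are disjoint, and no edge joins them. For any two vertex sets $X,Y$ of size at least $s$, there is an $f$ such that $X$ meets $X_f$ and $Y$ meets $Y_f$.
\end{definition}

\begin{lemma}\label{lem:paths}
If $G$ is $s$-conflicting and has at most $N$ vertices, then $|E|=O(s^2N^{1/3})\,(\oin(G)+N)$.
\end{lemma}
\begin{proof}
We start with an observation. If $|S|\ge2s$, then all but fewer than $s$ vertices of $G$ lie in some $X_f$ with $|S\cap Y_f|\ge|S|/(2s)$. Indeed, removing from $S$ all sets $Y_f$ that meet it in fewer vertices leaves a set $Y$ of size at least $s$. Now apply the definition to $Y$ and the set $X$ of exceptions.

Take a clustering of cost $k=\oin(G)$. The vertices of degree above $N^{2/3}$ in $Z$ touch at most $2kN^{1/3}$ edges of $G$. Remove them from $Z$ and from all clusters. Then $Z$ has at most $kN^{2/3}$ paths with two edges.

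Let $\sigma=\max\{4s^2,N^{1/3}\}$, and consider a cluster $C$ with $|C|\ge\sigma$. Apply the observation to $C$ and to every set $C\cap Y_f$ of size at least $|C|/(2s)$. There are fewer than $s(s+1)$ exceptions in total. For any other $u,v\in C$, there are $f,f'$ with $u\in X_f$, $v\in X_{f'}$, and $|C\cap Y_f\cap Y_{f'}|\ge\sigma/(4s^2)$. Every vertex of this intersection is a common neighbor of $u$ and $v$ in $Z$. Over all clusters, there are thus at most $4s^2kN^{2/3}/\sigma\le4s^2kN^{1/3}$ such pairs $uv$.

Every other pair that lies in a cluster either lies in one of size below $\sigma$ or contains an exception of its cluster. There are at most $(\sigma+s(s+1))(k+N)$ of these. Adding the at most $k$ uncovered edges proves the bound.
\end{proof}

A \emph{projection game} is a bipartite graph with a label set $\Sigma_u$ for each node $u$ and a possibly partial map $\pi_{uv}\colon\Sigma_u\to\Sigma_v$ for each edge, where $u$ is the left endpoint. Its \emph{value} is the largest fraction of edges on which a labeling can agree with these maps.

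\begin{proposition}[Moshkovitz and Raz~\cite{MR}; see also~\cite{Mosh}]
For every constant $\theta>0$, a $3$-\textsc{Sat} formula with $m$ clauses can be reduced in polynomial time to a biregular projection game of size $m^{1+o(1)}$ with label sets of constant size. The value is $1$ if the formula is satisfiable, and at most $\theta$ otherwise.
\end{proposition}

If one side has fewer than $m^{0.99}$ nodes, we can compute the value in time $2^{O(m^{0.99})}$ by trying all labelings of that side. So assume that both sides are larger.

We fix constants in this order: $K\ge10$; then $\delta\le1/100$, small in terms of $K$ and with $1/\delta$ an integer; then $\eta\le\delta/4$, small in terms of $K$ and $\delta$; and $\theta=2\eta\delta$. Asymptotic notation refers to $m\to\infty$. Put
\[
r=\lceil m^{0.05}\rceil,\quad\ell=\lceil m^{0.92}\rceil,\quad a=\lceil m^{0.96}\rceil,\quad h=r\ell,\quad t=h/\delta,\quad N=\lfloor e^{Kh}\rfloor .
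\]
Divide each side of the game as evenly as possible into $r$ \emph{groups}. For a node $u$, the subsets of $\Sigma_u$ of odd size form an affine space $W_u$ over $\FF_2$. For a group $i$, let $\mathcal W_i=\FF_2^a\times\prod_{u\in i}W_u$. We call the first factor the \emph{mask}. Let $\mathcal W=\prod_i\mathcal W_i$, and let $\mathcal A_i$ be the space of affine functions $\mathcal W\to\FF_2$ that depend only on the component in $\mathcal W_i$. Its dimension is $O(a)$.

A \emph{test} is drawn as in H\aa stad's verifier~\cite{Has}. Pick a uniform edge $uv$, a uniform $\psi\colon\Sigma_v\to\FF_2$, and $\xi\colon\Sigma_u\to\FF_2$ whose values are independently $1$ with probability $\eta$. The test consists of the edge and the affine function
\[
w\longmapsto\sum_{b\in w_v}\psi(b)+\sum_{b\in w_u}\bigl(\psi(\pi_{uv}(b))+\xi(b)\bigr),
\]
where $\psi(\pi_{uv}(b))=0$ if $\pi_{uv}(b)$ is undefined. Let $\mathcal T$ be the distribution of a test.

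A \emph{round} consists of one uniform element of each $\mathcal A_i$, called a \emph{hash}, and $r/\delta$ tests, all independent. A \emph{view} is a sequence of $\ell$ independent rounds, so it has $2h$ hashes and $t$ tests. A \emph{solution} of a view is a point of $\mathcal W$ at which all its functions vanish. We sample $N$ independent views. The vertices of $G$ are the samples that have a solution, and two of them are adjacent if they have a common solution. This is a sampled consistency graph in the manner of~\cite{FGLSS,BS}. The purpose of the hashes is to force any two large sets of views to constrain some of the same functions.

\begin{lemma}\label{lem:complete}
If the game has value $1$, then with probability $1-o(1)$ we have $|E|\ge N^2e^{-5h}$ and $\oin(G)\le Ne^{9h}$.
\end{lemma}
\begin{proof}
A perfect labeling gives a point $w^\circ\in\mathcal W$ with singleton sets and zero masks. A test vanishes at $w^\circ$ with probability $1-\eta$. So $w^\circ$ solves a view with probability $4^{-h}(1-\eta)^t\ge e^{-2h}$. The views solved by one point form a clique, and a Chernoff bound gives the first assertion.

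Consider two independent views. Call a group \emph{degenerate} if the linear parts of its $2\ell$ hashes, restricted to the mask, are linearly dependent. This happens independently for each group, with probability at most $2^{2\ell-a}$. The probability that $\sqrt r$ or more groups are degenerate is therefore at most $2^{2r+(2\ell-a)\sqrt r}\le N^{-3}$.

Assume that there are fewer, and reveal the $2t$ tests in order. \emph{Flag} a test if it does not vanish at $w^\circ$, has an endpoint in a degenerate group, or shares an endpoint with an earlier test. By biregularity, each test is flagged with conditional probability at most $\eta+O(r^{-1/2})+O(t/m^{0.99})\le2\eta$. So $\delta h$ or more tests are flagged with probability at most $2^{2t}(2\eta)^{\delta h}$, which is at most $N^{-3}$ by the choice of $\eta$. With probability $1-o(1)$, neither unlikely event occurs for any pair of samples. Fix such an outcome.

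Draw a random point $w$ as follows. Select each group with probability $1/2$ and each node with probability $\delta$, all independently. Starting from $w^\circ$, resample uniformly all masks, and all $w_u$ such that $u$ or its group is selected. We claim that $w$ solves any two adjacent views simultaneously with probability at least $e^{-8h}$.

Call one of their tests \emph{bad} if it is flagged or shares an endpoint with another test, and \emph{good} otherwise. The unflagged tests have pairwise disjoint edges, so at most $3\delta h$ tests are bad. With probability at least $2^{-2r}\delta^{6\delta h}(1-\delta)^{4t}$, the selected groups are exactly the degenerate ones, all endpoints of bad tests are selected, and no endpoint of a good test is selected. Then all good tests vanish at $w$.

Moreover, some choice of the resampled coordinates makes all bad tests and all $4h$ hashes vanish. To find it, copy these coordinates from a common solution of the two views, and then adjust the masks of the non-degenerate groups. The conditions are affine, so a uniform choice meets them with probability at least $2^{-4h-3\delta h}$. As $\delta\le1/100$, the product of the two probabilities is at least $e^{-8h}$, as claimed.

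By a union bound, the cliques defined by some $\lfloor e^{9h}\rfloor$ points cover all edges of $G$. They form a clustering of inclusive cost at most $Ne^{9h}$.
\end{proof}

The next proof makes a few rounds nearly independent by conditioning on others, a method used by Raghavendra and Tan~\cite{RT}. We write $\KL$ for relative entropy with natural logarithms. Densities are taken with respect to the uniform distribution.

\begin{lemma}\label{lem:sound}
If the game has value at most $\theta$, then with probability $1-o(1)$ the graph $G$ is $s$-conflicting for some $s=2^{O(a)}$.
\end{lemma}
\begin{proof}
We first bound the bias of a test $f$ at a fixed $w\in\mathcal W$. Given the edge $uv$, the expectation of $(-1)^{f(w)}$ is $(1-2\eta)^{|w_u|}$ if $w_v$ is the set of labels with an odd number of preimages in $w_u$. Otherwise it is $0$. In the former case, random labels from $w_u$ and $w_v$ satisfy the edge with probability at least $1/|w_u|\ge2\eta(1-2\eta)^{|w_u|}$. Hence
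\begin{equation}\label{eq:bias}
\E_{f\sim\mathcal T}\bigl[(-1)^{f(w)}\mid uv\bigr]\ge0\ \text{ for every edge $uv$},\qquad
\E_{f\sim\mathcal T}(-1)^{f(w)}\le\frac{\theta}{2\eta}=\delta .
\end{equation}

Call a function \emph{local} if it lies in some $\mathcal A_i+\mathcal A_j$, and let $s=2^{O(a)}$ be the number of local functions. For local $f$, let $X_f$ be the set of vertices whose functions span $f$, and let $Y_f=X_{f+1}$. These two sets are disjoint, and no edge joins them. For a set $P$ of local functions, let $\Omega(P)$ be the event that every local function spanned by a random view lies in $P$. We will prove the following.

\medskip\noindent\emph{Claim. If $\Omega(P)$ and $\Omega(P')$ both have probability at least $e^{-Kh}$, then $f\in P$ and $f+1\in P'$ for some $f$.}\medskip

The claim implies the lemma. An event of probability below $e^{-Kh}$ contains $s$ of the $N$ samples with probability at most $1/s!$. There are $2^s$ sets $P$, so with probability $1-o(1)$ this happens for no $\Omega(P)$. Given vertex sets $X,Y$ of size at least $s$, we can then apply the claim to the sets of local functions spanned by some member of $X$ and by some member of $Y$.

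Suppose that the claim fails for $P$ and $P'$. Let $\mathcal D$ be the law of a round, and let $(R_1,\dots,R_\ell)$ be a view conditioned on $\Omega(P)$. Its rounds are exchangeable. For $0\le j<\ell$, let $d_j$ be the expected relative entropy, with respect to $\mathcal D$, of the law of $R_{j+1}$ given $R_{\le j}$. The chain rule gives $\sum_jd_j\le Kr\ell$. By exchangeability,
\[
d_{j+i}-d_j=I(R_{j+i+1};R_{j+1},\dots,R_{j+i}\mid R_{\le j})\ge0 .
\]
So $d_j\le2Kr$ for $j\le\ell/2$, and $d_{j+5}-d_j=O(r/\ell)$ for some $j\le\ell/2-5$. By Markov's inequality we can fix $R_{\le j}$ so that two bounds hold. The conditional law $\mu$ of $R_{j+1}$ has $\KL(\mu\|\mathcal D)\le6Kr$, and the conditional law $\zeta$ of the next six rounds has $\KL(\zeta\|\mu^{\otimes6})=O(r/\ell)$. The latter quantity is at least $-\ln\mu^{\otimes6}(\operatorname{supp}\zeta)$. Consequently,
\begin{equation}\label{eq:six}
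\Pr[\text{six independent $\mu$-rounds span a local function outside $P$}]=O(r/\ell).
\end{equation}
In the same way we obtain a law $\mu'$ for $P'$.

Let $\mu_i$ and $\mu_i'$ be the laws of the hash of group $i$ under $\mu$ and $\mu'$. Let $\tau$ be the law of a uniformly chosen test of a $\mu$-round. Since $\mathcal D$ is a product distribution, superadditivity and convexity give
\[
\sum_i\KL(\mu_i\|\mathrm{uniform})+\frac r\delta\KL(\tau\|\mathcal T)\le6Kr .
\]
By Pinsker's inequality, $\|\tau-\mathcal T\|_1\le\sqrt{12K\delta}$. Call a group $i$ \emph{regular} if both $\mu_i$ and $\mu_i'$ have relative entropy at most $600K$ from uniform. At most $r/50$ groups are not regular.

For regular $i$, the positive part of the log-density of $\mu_i$ has $\mu_i$-expectation at most $600K+1$. So the density is at most $e^{1200K+2}$ on a set of $\mu_i$-measure at least $1/2$. Conditioning on this set gives a law $\alpha_i\le2\mu_i$ of density at most $\Delta=2e^{1200K+2}$. Define $\beta_i$ from $\mu_i'$ likewise.

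For a left group $i$ and a right group $j$, let $p_{ij}$ be the $\tau$-probability that a test joins them, and let $\tau_{ij}$ be $\tau$ conditioned on this event. Call $(i,j)$ \emph{regular} if both groups are regular and $p_{ij}\ge r^{-3}$. Each group holds at most a $2/r$ fraction of its side. So the sum of $p_{ij}$ over regular pairs is at least $1-0.04-\sqrt{12K\delta}-1/r\ge1/2$.

Fix a regular pair. Let $F$ be the sum of six independent samples, two from each of $\alpha_i$, $\alpha_j$, and $\tau_{ij}$. Let $F'$ be the constant function $1$ plus four independent samples, two from each of $\beta_i$ and $\beta_j$. We may regard the six summands of $F$ as taken from six independent $\mu$-rounds, conditioned on an event of probability at least $r^{-6}/16$. By~\eqref{eq:six}, $\Pr[F\notin P]=O(r^7/\ell)=o(1)$. Likewise $\Pr[F'+1\notin P']=o(1)$, and since the claim fails, $\Pr[F'\in P]=o(1)$. The densities $\phi,\phi'$ of $F,F'$ on $\mathcal A_i+\mathcal A_j$ are at most $\Delta^2$. Hence
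\[
\E[\phi\phi']\le\Delta^2\bigl(\Pr[F\notin P]+\Pr[F'\in P]\bigr)=o(1).
\]

For a law $\alpha$ and a character $\chi$, write $\widehat\alpha(\chi)=\E_{f\sim\alpha}\chi(f)$, and put $\gamma_i=\widehat\alpha_i^{\,2}\widehat\beta_i^{\,2}$. Parseval's identity on $\mathcal A_i+\mathcal A_j$ gives
\[
\E[\phi\phi']=\sum_\chi\chi(1)\,\gamma_i(\chi)\gamma_j(\chi)\,\widehat\tau_{ij}(\chi)^2 .
\]
The terms with $\chi(1)=1$ are nonnegative, and the trivial character contributes $1$. The characters with $\chi(1)=-1$ are exactly the maps $f\mapsto(-1)^{f(w_i,w_j)}$ with $(w_i,w_j)\in\mathcal W_i\times\mathcal W_j$. Identifying them with these points, we get for large $m$ that
\[
\sum_{w_i,w_j}\gamma_i(w_i)\gamma_j(w_j)\,|\widehat\tau_{ij}(w_i,w_j)|\ge1/2 .
\]

By Parseval's identity on $\mathcal A_i$, we have $\sum_{w_i}\gamma_i(w_i)\le\Delta$. So we can draw $w\in\mathcal W$ with independent components such that, for regular $i$, each value $w_i$ has probability at least $\gamma_i(w_i)/\Delta$. Then $\E|\widehat\tau_{ij}(w)|\ge1/(2\Delta^2)$ for every regular pair. Thus some $w$ satisfies
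\[
\sum_{i,j}\Bigl|\E_{f\sim\tau}\bigl[\mathbf 1_{\{f\text{ joins }i,j\}}(-1)^{f(w)}\bigr]\Bigr|\ge\frac1{4\Delta^2}.
\]
Replacing $\tau$ by $\mathcal T$ changes the left side by at most $\sqrt{12K\delta}$, and by~\eqref{eq:bias} it is then at most $\delta$. Since $\Delta$ depends only on $K$, this is a contradiction for small $\delta$.
\end{proof}

\begin{theorem}\label{thm:eth}
Under the randomized ETH, for every $\varepsilon>0$, \IN{} has no polynomial-time $n^{2/3-\varepsilon}$-approximation.
\end{theorem}
\begin{proof}
Suppose that it has one, with $\varepsilon<2/3$, and set $K=16/\varepsilon$. Given a formula, build $G$ and run the algorithm. Accept if $|E|\ge N^2e^{-5h}$ and the returned solution has cost at most $N^{5/3-\varepsilon}e^{9h}$.

By Lemma~\ref{lem:complete}, a satisfiable formula is accepted with probability $1-o(1)$. For an unsatisfiable formula, Lemma~\ref{lem:sound} shows that with probability $1-o(1)$ the graph is $s$-conflicting with $s=e^{o(h)}$. If $|E|\ge N^2e^{-5h}$, then Lemma~\ref{lem:paths} gives
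\[
\oin(G)\ge N^{5/3}e^{-6h}>N^{5/3-\varepsilon}e^{9h}.
\]
So the formula is rejected. Including the case of a small side, the running time is $2^{O(m^{0.99})}$, which contradicts the hypothesis.
\end{proof}

\section{Conclusion}

The three splitting operations lead to three different degrees of approximability. Permissive splits allow a constant factor~\cite{BCDRS}. For exclusive splits the optimal exponent is $1/2$ unless $\mathsf P=\NP$. For inclusive splits it is at least $2/3$ under the randomized ETH. The constant factor of Bentert et al.\ thus depends on their operation, and complete information alone does not provide it.

We have not determined the exponent for inclusive splits. Can the factor $n^{1-\varepsilon}$ be excluded? The only fixed polynomial loss in our proof is the factor $N^{1/3}$ in Lemma~\ref{lem:paths}, so a better bound on the reuse of inserted edges would improve Theorem~\ref{thm:eth} directly. It would also be interesting to know which factors can be reached when each vertex may lie in only a bounded number of clusters.

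\end{document}
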